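# Accelerated iterated filtering when almost half of the score estimates fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated filtering maximizes a likelihood using Monte Carlo estimates of the score. Nguyen (2018) obtained accelerated rates for it when all estimation errors decay quickly. We show that it suffices to control a majority of them. Let the log likelihood be concave with an $L$-Lipschitz gradient and a maximizer within distance $R$ of the start. Suppose that a fraction $\rho<1/2$ of $N$ estimates are arbitrary and the rest have error at most $\delta$. With high probability, our method returns a point with score norm at most $N^{o(1)}(LR/N^2+\delta)$ and likelihood gap at most $R$ times this quantity. Both terms are optimal up to the factor $N^{o(1)}$, and no method converges at $\rho=1/2$.

## 1. Introduction

Iterated filtering fits partially observed Markov process (POMP) models using a simulator of the latent process (Ionides et al., 2011). Each pass of a particle filter gives a biased estimate of the score. Building on Ghadimi and Lan (2016), Nguyen (2018, Theorems 3 and 4) used these estimates in an accelerated gradient scheme. For a concave log likelihood on a bounded domain and $\gamma\le1$, that paper gives a squared gradient norm $O(N^{-2-\gamma})$ and a gap $O(N^{-1-\gamma})$. It requires the $k$th error to decay polynomially faster than $k^{-2-\gamma}$.

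Sharper results are known when all errors are small. With exact gradients the optimal squared gradient norm is of order $N^{-4}$ (Kim and Fessler, 2021; Lan et al., 2023). On a bounded domain, errors of size $\delta$ add only $O(\delta R)$ to the accelerated gap (d'Aspremont, 2008). Further bounds appear in Schmidt et al. (2011), Devolder et al. (2014), Vasin et al. (2021) and Liu and Tajbakhsh (2024). One very large error makes these bounds vacuous.

Such errors arise when a particle filter degenerates, which can happen repeatedly at the same parameter values. Chang et al. (2022) and Gösgens and Van Parys (2025) study corruption with a budget on its size. Zhang et al. (2026) safeguard acceleration with function-value estimates. Van Erven et al. (2021) allow $K$ arbitrary gradients in online optimization, where an additive regret of order $K$ is unavoidable. We know of no published accelerated rate that tolerates both bias and a constant fraction of arbitrary errors.

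This paper makes three contributions.

1. It raises the rate for the squared score from $N^{-3}$ to $N^{-4+o(1)}$, needs errors only of order $N^{-2}$, and drops the bounded domain.
2. It allows any fraction below one half of the errors to be arbitrary and adaptively chosen.
3. It retains the optimal dependence on the remaining errors, up to $N^{o(1)}$, at every such fraction.

The difficulty is to obtain the last two together. A method working at many scales can be defeated by failures concentrated on one scale. We use two devices against this: moving anchors whose pull increases as their speed decreases, and randomly chosen permanent anchors with geometrically decreasing pull.

The other ingredients are borrowed. They are proximal subproblems (Lin et al., 2015), subspace minimization (Nemirovsky and Yudin, 1983; Drori and Taylor, 2020), accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023), backtracking against wrong answers (Feige et al., 1994), and weighted majority (Littlestone and Warmuth, 1994; see Paes Leme et al., 2022, for corrupted search). Lemma 1 adapts the random projection argument of Klartag (2010), whose relevance to deep flats was noted by Magazinov and Pór (2016).

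Section 2 sets up the model. Section 3 gives the method and the theorems, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Background of simulation-based inference

Let $\ell$ be the log likelihood of a POMP model. Perturb the parameter at scale $\varsigma$ and condition on the data. Under regularity conditions, the rescaled mean displacement is $\nabla\ell(\theta)+O(\varsigma^2)$ (Doucet et al., 2013; Nguyen and Ionides, 2017). A particle approximation adds Monte Carlo error.

We treat one such computation as an oracle call. At the $k$th query $\theta_k$, the oracle returns $\nabla\ell(\theta_k)+\epsilon_k$. The error may depend on $\ell$, on $\theta_k$ and on the whole past, including the method's past random draws. No likelihood values are available.

**Assumption 1.** The function $\ell:\mathbb R^d\to\mathbb R$ is concave, $\nabla\ell$ is $L$-Lipschitz, and a maximizer $\theta^*$ satisfies $\|\theta^*-\theta_0\|\le R$.

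**Assumption 2.** At most $\rho N$ of the $N$ errors satisfy $\|\epsilon_k\|>\delta$.

We call those answers *outliers* and the others *inliers*. From now on we minimize $f=-\ell$ and negate the answers accordingly.

## 3. Proposed accelerated method

Fix $\rho<1/2$ and put
$$a=(1-2\rho)/2,\qquad b=a/32,\qquad S=\log\kappa,\qquad m=\exp(S^{2/9}).$$
All implied constants depend only on $\rho$. The parameter $\kappa$ is assumed to exceed such a constant.

A *flat* $A$ is an affine subspace, and $\vec A$ is its direction space. Let $\psi_{p,\sigma}$ be the Huber function with $\psi_{p,\sigma}(0)=0$ and gradient $\min(\sigma,p/\|v\|)\,v$. It is $p$-Lipschitz, $\sigma$-smooth, and $\sigma$-strongly convex on $\{\|v\|\le p/\sigma\}$.

The method is built from approximate minimizations over flats. A *probe* of a convex function $G$ specifies a flat $A$ and a known smooth convex penalty $\phi$. It returns $z\in A$ and a vector $g$ with
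$$g+\nabla\phi(z)\perp\vec A .$$
The probe is *sound* if $\|g-\nabla G(z)\|\le\eta$. By moving a known term into the penalty, a probe of $G$ also serves as a probe of $G$ plus that term.

Give a sound probe *credit* $1-a/2$, and any other probe credit $-1-a/2$. Consider opponents who return only probes of $G$ with $\|g\|>\Lambda\eta$, and who halt at a bounded stopping time. A probing rule has *cost* $n^*$ and *factor* $\Lambda$ if its expected total credit is at most $n^*$ against every such opponent. Informally, a majority of sound probes soon forces a small gradient.

In both rules below, $G$ is $\beta$-smooth and its minimizer is within $\mathcal R$ of a known point $c_0$. We assume
$$1\le\beta\le\kappa^2,\qquad 1\le\mathcal R\le e^{S^2},\qquad \kappa^{-1}\le\eta\le\Lambda^{-1}.\tag{3.1}$$

**Algorithm 1 (subspace rule).** Suppose that $G$ is $\frac12$-strongly convex. Suppose also that $G-\frac{\bar\nu}2\|P_{V^\perp}\cdot\|^2$ is convex for a known subspace $V$, with $\bar\nu\le\beta\le2m^2\bar\nu$. With $C$ a large constant, set
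$$k=\lceil S^{1/9}\rceil,\quad Q=(3m)^{1/k},\quad p_i=(2/b)^i\eta,\quad P=2p_k,\quad \lambda=400P,\quad n=\lceil Cm(kQ+S^2)\rceil .$$
Let $w_s=2^{1-s}\mathcal R$ and $\sigma_s=\lambda/w_s$, and let $q$ be the first index with $\sigma_q\ge\beta$. Maintain a stack $c_0,\dots,c_s$, initially with $s=0$, and write
$$G_s=G+\sum_{i=1}^s\frac{\sigma_{i-1}}2\|\cdot-c_i\|^2 .$$
Repeat the following *round*.

1. Put $(H,c,w,\sigma)=(G_s,c_s,w_s,\sigma_s)$, $\nu=\max(\bar\nu,\sigma)$, $\beta'=3\beta$ and $M=\sqrt{\beta'/\nu}$. Put
$$\xi_i=Q^{k-i}\sigma w^2/400,\qquad \omega_i=\xi_i/(4M),\qquad u_i=\omega_i/p_i .$$
Start with $A=c+V$ and anchors $y_1=\dots=y_k=c$.
2. Do the following $n$ times.
   - Probe $H$ on $A$ with penalty $\sum_{i=1}^k\phi_i$, where $\phi_i=\psi_{p_i,\,p_i/(bu_i)}(\cdot-y_i)$. Let $h=g+\sum_i\nabla\phi_i(z)$ and $\xi=M\|h\|^2/\beta'$.
   - If $\xi\le\sigma\max(w,\|z-c\|)^2/400$, the probe is a *vote*.
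   - Otherwise it has *class* $0$ if $\xi>\xi_0$, and class $i\ge1$ if $\xi_i<\xi\le\xi_{i-1}$. For class $i\ge1$, move $y_i$ toward $z$ by the distance $\min(u_i,\|z-y_i\|)$.
   - In every case, replace $A$ by $A'=A+\mathbb Rh$.
3. Draw one of the $n$ probes uniformly. If it is a vote with $\|z-c\|\le w$, push $z$, unless $s=q$. If it is a vote with $\|z-c\|>w$, pop, unless $s=0$.

**Algorithm 2 (low-dimensional rule).** Suppose that $G$ is $1$-strongly convex on a flat of dimension $D\ge1$. Set
$$q=\lceil S^{1/3}\rceil,\quad Q=\beta^{1/q},\quad n=\lceil CDS^2\rceil,\quad \bar j=\lceil128q^2/a^2\rceil,\quad \lambda_j=30\cdot4^{\bar j-j}Q\eta .$$
Repeat *runs*, each started afresh and made of *phases* $j=1,\dots,\bar j$.

1. Put $H_j=G+\sum_{1\le l<j}\psi_{\lambda_l,\sigma_l}(\cdot-c_l)$.
2. Make $n$ probes of $H_j$ with no further penalty. Choose their flats by the strategy of Lemma 2 for the ball $B(c_0,\mathcal R+2)$. After each probe, give that strategy the halfspace $\{y:\langle g,z-y\rangle>0\}$.
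3. Draw $c_j$ uniformly from the $n$ returned points. Independently draw $\sigma_j$ uniformly from $Q,Q^2,\dots,Q^q$.

**Theorem 1.**

(a) Algorithm 1 has cost $me^{O(S^{1/9})}$ and factor $e^{O(S^{1/9})}$. Its flats satisfy $V\subseteq\vec A$ and $\dim A\le\dim V+me^{O(S^{1/9})}$.

(b) Algorithm 2 has cost $O(DS^3)$ and factor $e^{O(S^{2/3})}$. Its flats have dimension at most $(1-c_*)D$, for a constant $c_*>0$.

Probes are answered recursively from oracle calls. A *task* is a function $F=(f+r)|_E$, where $E$ is a flat and $r$ is known, smooth and convex. An answer $\hat g$ at $x\in E$ has *residual* $\tilde g=P_{\vec E}(\hat g+\nabla r(x))$. It is *accepted* at tolerance $\tau$ if $\|\tilde g\|\le\tau$, and *rejected* otherwise.

A *search* is a randomized rule for choosing queries that ignores accepted answers. Give an inlier credit $1-a$ and an outlier credit $-1-a$. The search has *cost* $T$ if the rejected answers have expected total credit at most $T$, for every oracle and every bounded stopping time.

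**Proposition 2.** There is a constant $C_0$ with the following property. Let $f$ be convex and $\kappa$-smooth with a minimizer in the unit ball, and let $\delta\le\exp(-C_0S^{8/9})$. Then $F=f+\frac12\|\cdot\|^2$ has a search with tolerance $1$ and cost $T=\sqrt\kappa\exp(C_0S^{8/9})$.

**Algorithm 3 (robust accelerated iterated filtering).** The input is $L,R,\delta,\rho,N,\theta_0$. Set
$$\kappa=N^2\exp\{-(4C_0+2)\log^{8/9}N\},\qquad \varepsilon=LR/\kappa+\delta\exp(C_0S^{8/9}).$$
If $\kappa$ is too small for Proposition 2, return $\theta_0$. Otherwise choose units in which $\theta_0=0$ and $R=\varepsilon=1$.

1. Run the search of Proposition 2. Restart it after every $n_0=\lceil4T/a\rceil$ rejected answers.
2. An accepted answer at $x$ opens a *trial* and counts as its first answer. Keep querying $x$. End the trial and resume the search as soon as at least half of its $t$ answers have residual norm above $\vartheta_t=1+2\delta\log_{1+a}t$.
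3. After $N$ calls, return the point under trial, or $\theta_0$ if there is none.

**Theorem 3 (main result).** Fix $\rho<1/2$. There is $C=C(\rho)$ such that the following holds with $\Omega_N=\exp(C\log^{8/9}N)$, for every $N\ge2$, every dimension and every oracle. Suppose Assumption 1. Outside an event of probability at most $\exp(-\log^2N)$, whenever Assumption 2 holds, the output $\hat\theta$ of Algorithm 3 satisfies
$$\|\nabla\ell(\hat\theta)\|\le\Omega_N\Big(\frac{LR}{N^2}+\delta\Big),\qquad \ell(\theta^*)-\ell(\hat\theta)\le\Omega_N\Big(\frac{LR^2}{N^2}+\delta R\Big).$$

**Proposition 4.** Let $d=1$. For every randomized method, each of the following holds with probability at least $1/2$ on some instance satisfying Assumptions 1 and 2.

(a) With $\rho=0$, the score norm is at least $p=\min(\delta,LR)$ and the gap is at least $pR/2$.

(b) With $\rho=1/2$, $\delta=0$ and $N$ even, the score norm is at least $LR$ and the gap is at least $LR^2/2$.

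The terms $LR/N^2$ and $LR^2/N^2$ are the classical lower bounds for exact gradients in high dimension (Nemirovsky and Yudin, 1983; Nemirovsky, 1992; see Woodworth and Srebro, 2016, for randomized methods). So Theorem 3 has the right exponent of $N$, the right dependence on $\delta$ up to $\Omega_N$, and the right breakdown point. When there are no outliers and the errors decay fast enough, earlier $O(N^{-2})$ bounds are smaller by the factor $\Omega_N$.

## 4. Examples

These examples are analytic. We report no simulations.

### 4.1. Decaying errors

Suppose $\|\epsilon_k\|\le Bk^{-p}$ for all but $\rho'N$ indices, where $\rho'<1/2$. Choose $\rho\in(\rho',1/2)$ and count the first $(\rho-\rho')N$ answers as outliers. Then $\delta=O(N^{-p})$, so the score norm and the gap are both at most $N^{-\min(p,2)+o(1)}$.

In particular, $p=2$ gives a squared score of $N^{-4+o(1)}$. Nguyen (2018) needs $p>3$ and no outliers to reach $N^{-3}$.

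### 4.2. A filter that collapses on a region

Suppose the filter has error at most $\delta$ except on an unknown set of parameters, where its output is arbitrary. Repeating a query in that set does not help. Theorem 3 still applies whenever at most $\rho N$ calls fall in the set, whichever calls they are.

## 5. Conclusion

For a smooth concave log likelihood, the attainable rate is governed by any fixed quantile of the errors above the median. No moment bound or summability condition is needed.

The result counts filter runs. It does not bound the arithmetic needed to choose the flats, and we do not propose the construction as a practical algorithm. The method must be given $L$, $R$ and $\delta$. We have not improved the nonconcave part of Nguyen's theorem. Removing $\Omega_N$, adapting to an unknown $\delta$, and removing the randomization remain open.

## Appendix A. Proofs

We begin with two geometric lemmas.

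**Lemma 1.** There is $c_*=c_*(b)>0$ with the following property. Let $\mu$ be a probability measure with bounded density on a ball in $\mathbb R^D$. Then some flat of dimension at most $(1-c_*)D$ meets the ball, and every open halfspace disjoint from this flat has measure at most $\frac12+b$.

*Proof.* For $D$ below any fixed constant, use a median hyperplane. For larger $D$, centre the ball at the origin.

Minimize $\int\log\|Tx\|\,d\mu$ over matrices with $\det T=1$. A minimizer exists, because $\|Tx\|\ge\|T\||\langle v,x\rangle|$ for some unit vector $v$, and $\int\log|\langle v,x\rangle|\,d\mu$ is bounded below uniformly in $v$. Change coordinates by $T$. The first-order condition gives $\int\hat x\hat x^\top d\mu=I/D$, where $\hat x=x/\|x\|$.

Let $\chi$ be $0$ on $(-\infty,-b]$, $1$ on $[0,\infty)$, and linear in between. The function
$$\Psi(\zeta)=\int\chi(\langle\zeta,\hat x\rangle)\,d\mu$$
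is $1/(b\sqrt D)$-Lipschitz. For standard Gaussian $\zeta$ its mean is at most $\frac12+\frac b2$. By Gaussian concentration, it exceeds $\frac12+\frac{3b}4$ with probability at most $e^{-b^4D/32}$.

Let $\Gamma$ be a $D\times k$ standard Gaussian matrix with $k=\lceil c_*D\rceil$. Take a $b^2/12$-net of the unit sphere of $\mathbb R^k$ with at most $(36/b^2)^k$ points. Choose $c_*$ small and $D$ large. With positive probability, $\Gamma$ has rank $k$, $\|\Gamma\|\le3\sqrt D$, and $\Psi(\Gamma v)\le\frac12+\frac{3b}4$ on the net. Then $\Psi(\Gamma v)\le\frac12+b$ for every unit $v$.

An open halfspace disjoint from $\ker\Gamma^\top$ has the form $\{x:\langle\Gamma v,x\rangle>t\}$ with $t\ge0$. Its measure is at most $\Psi(\Gamma v)$. ∎

**Lemma 2.** Fix a ball $\mathcal B\subset\mathbb R^D$ of radius $\mathcal R'$. In each of $n$ rounds a player names a flat, and an opponent names an open halfspace disjoint from it, or the empty set. The player has a strategy using flats that meet $\mathcal B$ and have dimension at most $(1-c_*)D$, with the following guarantee. If $n\ge8b^{-2}D\log(\mathcal R'/\varrho)$, then no ball of radius $\varrho$ inside $\mathcal B$ is contained in more than $(\frac12+2b)n$ of the halfspaces.

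*Proof.* Start with the uniform density on $\mathcal B$. In each round, apply Lemma 1 to the normalized density, and then multiply the density by $1+b$ on the named halfspace. The total mass grows by a factor at most $1+b(\frac12+b)$ per round. A ball contained in $t$ halfspaces therefore satisfies
$$t\log(1+b)\le nb(\tfrac12+b)+D\log(\mathcal R'/\varrho).$$
Now use $\log(1+b)\ge b/(1+b)$ and $b\le\frac14$. ∎

### A.1. Proof of Theorem 1(a)

We prove the claim with $\Lambda\eta=(q+2)\lambda$. Here $q=O(S^2)$, so $\Lambda=e^{O(S^{1/9})}$.

Fix a round. Since $\sigma_0\le\frac12$ and $\sigma<2\beta$, the function $H$ is $\sigma$-strongly convex and $\beta'$-smooth. Also $1\le M\le3m$ and $\beta'/M=M\nu\ge\sigma$. Let $x^*$ minimize $H$, and put $\Xi=P^2/\sigma$, so that $\xi_k=400\Xi$. Write
$$\Delta=H(z)-H(x^*),\qquad \Delta_A=\min_AH-H(x^*),\qquad d_A=\operatorname{dist}(x^*,A).$$

For a sound probe, $h\perp\vec A$ and $\|\nabla H(z)-h\|\le\eta+\sum_ip_i\le P$. Strong convexity and $V\subseteq\vec A$ give
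$$\Delta\le\|h\|\sqrt{d_A^2-d_{A'}^2}+\frac\Xi2,\qquad \Delta\le\Delta_A+\frac\Xi2,\qquad \Delta\ge\frac\nu2d_A^2.\tag{A.1}$$
If the probe is not a vote, then $\xi>\xi_k$, and hence $\|h\|\ge20P$. With $\hat h=h/\|h\|$, smoothness gives
$$\min_{t\ge0}\{H(z-t\hat h)+2Pt\}\le H(z)-\frac{(\|h\|-3P)^2}{2\beta'}\le H(z)-\frac{\xi}{4M}.\tag{A.2}$$

Call a probe *reliable* if it is sound and $\Delta\le\xi+\Xi$.

**Step 1: only $O(mS^2)$ sound probes are unreliable.** For such a probe, $\Delta>\Xi$ and $\|h\|^2\le\beta'\Delta/M$. The first inequality in (A.1) then gives
$$d_A^2-d_{A'}^2\ge\frac{\Delta}{4M\nu}.$$
The quantity $\nu d_A^2/2+\Xi$ is at most $2\Delta$, so it shrinks by a factor at most $1-1/(16M)$. It never increases and is always at least $\Xi$. All stack entries lie within $4\mathcal R$ of $c_0$, so by (3.1) it starts below $e^{O(S^2)}\Xi$. This proves the bound.

**Step 2: only $O(mS^2)$ reliable probes have class $0$.** Such a probe has $\xi/M\ge400\Xi$. By (A.1) and (A.2),
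$$\Delta_{A'}\le\Delta_A-\frac{\xi}{8M}.$$
Also $\Delta_A\le\Delta\le2\xi$. Thus $\Delta_A$ was at least $\Xi$, and it shrinks by a factor at most $1-1/(16M)$. The count follows as in Step 1.

**Step 3: the other classes.** Fix $i\ge1$. Let $X_i$ and $Y_i$ count the reliable and the unreliable probes of class $i$, and let $n_i=X_i+Y_i$. Define
$$H^{(i)}=H+\sum_{j>i}\phi_j,\qquad \Phi(y,A)=\min_{v\in A}\{H^{(i)}(v)+(1+b)p_i\|v-y\|\}.$$
This potential is convex and $(1+b)p_i$-Lipschitz in $y$. It is nonincreasing in $A$ and at least $H(x^*)$.

We follow $\Phi(y_i,A)$. A move of $y_i$ raises it by at most $(1+b)\omega_i$. A move of $y_j$ with $j>i$ raises it by at most $\omega_j=Q^{i-j}\omega_i$. Moves of $y_j$ with $j<i$ do not affect it.

Consider a reliable probe of class $i$, and put $t=\|z-y_i\|$. Since $\eta+\sum_{j<i}p_j\le bp_i$,
$$\nabla H^{(i)}(z)=h-\nabla\phi_i(z)+e,\qquad \|e\|\le bp_i .$$
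Moreover $\langle\nabla\phi_i(z),z-y_i\rangle\ge p_it-b\omega_i$. Apply convexity of $H^{(i)}$ at $z$, and write $v-z=(v-y_i)+(y_i-z)$. All anchors lie in $A$, so $h$ contributes nothing, and
$$\Phi(y_i,A)\ge H^{(i)}(z)+(1-b)p_it-b\omega_i.\tag{A.3}$$

- If $t\ge u_i$, use $\Phi(z,A)\le H^{(i)}(z)$ and convexity in $y$. The move lowers the potential by at least $(1-2b)\omega_i$.
- If $t<u_i$, the anchor moves to $z$. By (A.2), $\Phi(z,A')\le H^{(i)}(z)-\omega_i$. By (A.3), the potential again falls by at least $(1-2b)\omega_i$.

We next bound the potential just before the first reliable probe of class $i$. That probe has $\Delta\le2\xi_{i-1}$. It is not a vote, so $\sigma\|z-c\|^2\le400\xi_{i-1}$, which gives $P\|z-c\|\le\xi_{i-1}$. Evaluate the minimand of $\Phi$ at $z$. The potential is then at most
$$H(x^*)+4\xi_{i-1}=H(x^*)+16QM\omega_i,$$
plus $(1+b)\omega_i$ for each earlier move of $y_i$, plus $\omega_j$ for each earlier move of $y_j$ with $j>i$. The earlier moves of $y_i$ all came from unreliable probes. Therefore
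$$(1-2b)X_i\le16QM+(1+b)Y_i+\sum_{j>i}Q^{i-j}n_j .$$
This also holds when $X_i=0$. Summing over $i$ and using $1/(Q-1)\le b$ gives
$$\sum_{i\ge1}(X_i-Y_i)\le48kQm+3bn.\tag{A.4}$$

Let $Z$ be the number of reliable votes minus the number of unreliable votes. By Steps 1 and 2 and (A.4), the total credit of the round is at most
$$Z+3bn+O\big(m(kQ+S^2)\big)-an/2\le Z,\tag{A.5}$$
provided the constant $C$ in $n$ is large.

**Step 4: the stack.** By strong convexity, a reliable vote satisfies
$$\|z-x^*\|\le\tfrac1{10}\max(w,\|z-c\|).$$
Call the entry $c_s$ *good* if it is within $w_s/2$ of the minimizer of $G_s$. The root is good. At a good entry, a reliable vote has $\|z-c\|\le w$, so it never pops.

A reliable push creates a good entry. Indeed $\|z-x^*\|\le w_s/10$, and adding a quadratic centred at $z$ cannot move the minimizer farther from $z$.

At depth $q$, a reliable vote with $\|z-c\|\le w$ cannot occur. It would have $\|\nabla G_q(z)\|\le3\beta w_q/10\le\lambda$. Since $\|z-c_i\|\le2w_i$, the added quadratics have gradient at most $q\lambda$ in total. The corresponding probe of $G$ would thus have $\|g\|\le(q+2)\lambda$, which the opponent does not return.

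Now count the drawn votes. Each reliable push creates an entry that either remains on the stack or is removed by an unreliable vote. Each reliable pop removes an entry created by an unreliable vote. So at all times the reliable drawn votes outnumber the unreliable ones by at most $q$.

Given a completed round, its draw increases this difference by $Z/n$ in expectation. By (A.5), the completed rounds have expected credit at most $qn$. An unfinished round adds at most $n$. Hence the cost is $(q+1)n=me^{O(S^{1/9})}$. Finally, a round adds at most $n$ directions to $V$. ∎

### A.2. Proof of Theorem 1(b)

We prove the claim with $\Lambda=10\cdot4^{\bar j}Q+4=e^{O(S^{2/3})}$. Let $x_j^*$ minimize $H_j$. Since $\sum_l\lambda_l\le1$, this point lies within $\mathcal R+1$ of $c_0$.

Call anchor $l$ *true* if $\sigma_l\|c_l-x_l^*\|\le\lambda_l/10$. The *state* of a run is the largest $i$ for which some true anchor so far has $\sigma_l=Q^i$. It is $0$ if there is no true anchor.

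**True anchors persist.** Let $l$ be true and $j>l$. The later slopes sum to at most $\lambda_l/3$, so $\|\nabla H_j(x_l^*)\|\le0.44\lambda_l$. The function $H_j$ is $\sigma_l$-strongly convex on $B(c_l,\lambda_l/\sigma_l)$. Hence $\|x_j^*-x_l^*\|\le0.44\lambda_l/\sigma_l$.

It follows that in state $i$, with $\sigma=Q^i$, the function $H_j$ is $\sigma$-strongly convex on $B(x_j^*,10\eta/\sigma)$. In state $0$ this holds by assumption.

**Distant sound probes cut correctly.** Put $\varrho=\eta/((\bar j+1)\beta)$. Every $y\in B(x_j^*,\varrho)$ has $\|\nabla H_j(y)\|\le\eta$. Suppose a sound probe has $\|z-x_j^*\|>3\eta/\sigma$.

Along the segment from $y$ to $z$, the directional derivative of $H_j$ is nondecreasing and starts at $-\eta$ or more. It grows at rate at least $\sigma$ over a length greater than $2\eta/\sigma$. So it exceeds $\eta$ at $z$, and $\langle g,z-y\rangle>0$. The probe's halfspace therefore contains $B(x_j^*,\varrho)$. It is disjoint from the flat because $g\perp\vec A$.

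**Counting phases.** Call a phase *fair* if more than $(\frac12+\frac a8)n$ of its probes are sound. By Lemma 2, at least $an/16$ probes of a fair phase are sound and lie within $3\eta/\sigma$ of $x_j^*$.

In state $q$ we have $\sigma=\beta$. Such a probe, viewed as a probe of $G$, would have $\|g\|\le\sum_l\lambda_l+4\eta\le\Lambda\eta$. So no phase in state $q$ is fair.

In state $i<q$, the draws after a fair phase select such a point together with $\sigma_j=Q^{i+1}$ with probability at least $a/(16q)$. The new anchor is then true, because $3Q\eta\le\lambda_j/10$. Thus each run has at most $16q^2/a$ fair phases in conditional expectation.

A completed phase has credit at most $n(2\cdot\mathbf 1_{\rm fair}-a/4)$. Let $U$ be the number of runs started. The expected total credit is at most
$$n\Big(\frac{32q^2}a\,\mathbb EU-\frac{a\bar j}4(\mathbb EU-1)+1\Big)\le n\Big(\frac{32q^2}a+1\Big)=O(DS^3).\qquad∎$$

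### A.3. Proof of Proposition 2

**Answering a probe.** Given a task $F$ on $E$ and a probe $(A,\phi)$, we form a *child task* with tolerance $\tau'\ge\delta$, and put $\eta=2\tau'$. Suppose the child accepts an answer at $x$. Let $\tilde g$ be the residual of that answer for $F$. We use two constructions.

*Direct probes.* Here $G=F$ and the child is $(F+\phi)|_A$. Return
$$z=x,\qquad g=\tilde g-P_{\vec A}(\tilde g+\nabla\phi(x)).$$

*Proximal probes.* Here $E=\mathbb R^d$ and $G(z)=\min_x\{F(x)+\frac\beta2\|x-z\|^2\}$. The child is $F+r'$, where
$$r'(x)=\min_{z\in A}\{\phi(z)+\tfrac\beta2\|x-z\|^2\}.$$
Return the minimizing $z$ and $g=\beta(z-x)=-\nabla r'(x)$.

In both cases $g+\nabla\phi(z)\perp\vec A$ and $\|g-\tilde g\|\le\tau'$. If the answer is an inlier, the probe is sound. This is immediate for direct probes. For proximal probes, $\|\nabla F(x)+\beta(x-z)\|\le2\tau'$. So $x$ lies within $2\tau'/\beta$ of the proximal point of $z$, and $\|g-\nabla G(z)\|\le2\tau'$.

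**Composition.** Suppose a probing rule has cost $n^*$ and factor $\Lambda$, and all its children have searches of cost $T'$. We build a search for $F$ with tolerance $\tau=(2\Lambda+1)\tau'$.

For each probe, run the child's search, discarding any answer that $F$ accepts. Whenever the child accepts one of the remaining answers, toss a coin with success probability $\pi=a/(2(T'+1))$. On success, turn that answer into the probe. On failure, continue the child's search.

Every probe produced comes from an answer rejected by $F$, so it has $\|g\|>\Lambda\eta$. Let $W$ be the number of probes produced. The answers that $F$ rejects split into two groups.

- Those that a child also rejects have expected total credit at most $T'(\mathbb EW+1)$. To see this, condition on the past at the start of each child search.
- Those that a child accepts have their credit fixed before the coin is tossed. Their expected total credit is therefore $1/\pi$ times that of the selected answers.

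A selected answer has credit at most that of its probe minus $a/2$. The second group thus contributes at most $(n^*-\frac a2\mathbb EW)/\pi$. The terms in $\mathbb EW$ have a nonpositive sum, so the new search has a cost $T$ with
$$T+1\le(T'+1)(1+2n^*/a).\tag{A.6}$$

**The recursion.** The root task has depth $0$. Put $\nu_t=m^{2t}$ and $J=\lceil S/(2\log m)\rceil=O(S^{7/9})$, so that $\kappa\le\nu_J\le m^2\kappa$. Every task is $1$-strongly convex.

A task of depth $t\le J$ is defined on $\mathbb R^d$. It comes with a subspace $V$ such that $F-\frac{\nu_t}2\|P_{V^\perp}\cdot\|^2$ is convex. At the root, $V=\{0\}$.

*At depth $t<J$,* use Algorithm 1 with proximal probes, $\beta=\nu_{t+1}$ and $\bar\nu=\nu_t/2$. The envelope $G$ is $\beta$-smooth and $\frac12$-strongly convex, and it has the same minimizer as $F$. The quadratic form
$$\tfrac{\nu_t}2\|P_{V^\perp}x\|^2+\tfrac\beta2\|x-z\|^2-\tfrac{\nu_t}4\|P_{V^\perp}z\|^2$$
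is nonnegative, hence jointly convex. Partial minimization then shows that $G-\frac{\bar\nu}2\|P_{V^\perp}\cdot\|^2$ is convex. Furthermore, $r'$ is $\beta$-smooth and equals $\frac\beta2\operatorname{dist}(\cdot,A)^2$ plus a convex function. So the child has the required form, with subspace $\vec A$.

*At depth $J$,* the task has smoothness at most $\kappa+1+\sum_{t=1}^J\nu_t\le4\nu_J$. Use Algorithm 1 with direct probes, $\beta=4\nu_J$ and $\bar\nu=\nu_J$. The children have dimension at most $(J+1)me^{O(S^{1/9})}\le m^2$.

*Below depth $J$,* use Algorithm 2 with direct probes. After $O(\log m)=O(S^{2/9})$ levels the dimension is zero. There every answer is accepted, and the cost is $0$.

**Verification of (3.1).** The following bounds hold whatever the answers are.

*Smoothness.* Each $\phi_i$ in Algorithm 1 has curvature $p_i^2/(b\omega_i)=O(M\sigma)$. So tasks of depth $J+1$ are $m^4\kappa$-smooth. Each later level multiplies the smoothness by at most $\bar j+1=O(S^{2/3})$. It therefore stays below $\kappa^2$.

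*Radius.* Suppose a task's minimizer has norm at most $\mathcal R$, and take for $c_0$ the point of $E$ nearest the origin. Every probed flat contains a point of norm at most $4\mathcal R$. At that point the child's gradient has norm $O(\kappa^2\mathcal R)$. For proximal probes this uses $\|\nabla r'\|\le\|\nabla\phi\|$ on $A$. The child's minimizer thus has norm at most $\kappa^3\mathcal R$. The depth is $O(S^{7/9})$, so $\mathcal R\le e^{S^2}$ throughout.

*Tolerance.* Start with tolerance $1$ and divide it by $2\Lambda+1$ at each level. This ensures $\Lambda\eta\le1$. By Theorem 1, the total reduction is at most
$$\exp\{O(S^{7/9}S^{1/9})+O(S^{2/9}S^{2/3})\}=e^{O(S^{8/9})}.$$
For large $C_0$ and $\kappa$, every tolerance therefore exceeds both $\delta$ and $1/\kappa$.

Finally, (A.6) and Theorem 1 bound the cost at the root by
$$\big(me^{O(S^{1/9})}\big)^{J+1}\,m^{O(S^{2/9})}=\sqrt\kappa\,e^{O(S^{8/9})}.\qquad∎$$

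### A.4. Proof of Theorem 3

For bounded $N$, the point $\theta_0$ satisfies both bounds once $C$ is large. Assume now that $N$ is large. In the units of Algorithm 3, Proposition 2 applies and gives $T\le N\exp(-\log^{8/9}N)$. Under Assumption 2, the $N$ answers have total credit at least
$$(1-2\rho-a)N=aN.$$

**A trial that ends has nonpositive credit.** Let its length be $t\ge2$, and put $t'=\lfloor t/(1+a)\rfloor$. Then $\vartheta_{t'}\le\vartheta_t-2\delta$.

If $\|\nabla F(x)\|\le\vartheta_t-\delta$, then the answers with residual norm above $\vartheta_t$ are outliers, and there are at least $t/2$ of them.

Otherwise, all answers with residual norm at most $\vartheta_{t'}$ are outliers. The trial survived time $t'$, so there are at least $(t'+1)/2\ge(1-a)t/2$ of them. In both cases the credit is at most $0$.

An unfinished trial with $\|\nabla F(x)\|>\vartheta_N+\delta$ also has nonpositive credit, since most of its answers are outliers.

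**The search has small credit.** Its rejected answers form at most $2N/n_0$ blocks between restarts. Each block has credit in $[-2n_0,n_0]$, with conditional mean at most $T\le an_0/4$. By the Azuma–Hoeffding inequality, their total reaches $aN$ with probability at most
$$\exp\{-a^2N/(36n_0)\}\le\exp(-\log^2N).$$

Outside this event, Assumption 2 forces an unfinished trial at a point $\hat x$ with
$$\|\nabla F(\hat x)\|\le\vartheta_N+\delta\le2 .$$
The minimizer of $F$ has norm at most $1$, so $\|\hat x\|\le3$. Hence $\|\nabla f(\hat x)\|\le5$, and convexity gives $f(\hat x)-\min f\le20$. In the original units these bounds are $5\varepsilon$ and $20\varepsilon R$. The definition of $\varepsilon$ completes the proof. ∎

### A.5. Proof of Proposition 4

For (a), take $f_\pm=\psi_{p,L}(\cdot\mp R)$ and answer every query with $0$. For (b), take $f_\pm(x)=\frac L2(x\mp R)^2$. Answer the first $N/2$ queries according to $f_+$ and the others according to $f_-$.

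In each case the answers are admissible for both functions, and the output has the same law for both. For one of the two, the output is at distance at least $R$ from the minimizer with probability at least $1/2$. The stated bounds follow. ∎
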